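# Learning-based diagnosis and repair in networks with cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roos proved that agents in an acyclic network of services can learn from end-to-end feedback to whom they should pass a task. This paper extends his theorem to networks with cycles, using the same estimator. On a cycle, agents may use ε-greedy exploration with *any* non-increasing rates that tend to zero and have an infinite sum.

We assume that each node on a cycle is a possible source of tasks, that its services can fail, and that it allows success under every policy. If it offers three or more next agents, we also exclude ties, which removes a null set of transition probabilities. For these networks, the result is almost sure convergence of on-policy every-visit Monte Carlo control, with no restriction on the effective discount factor.

## 1 Introduction

An agent that hands on a task often learns only how the task ended. Roos [8] showed that this is enough for diagnosis and repair. Each agent records the outcomes that followed each of its choices, usually selects the next agent with the best record, and occasionally tries another. If exploration vanishes but never stops, a condition known as GLIE [9], the records converge to the outcome probabilities of an optimal policy.

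His proof is an induction on the maximum distance to an outcome, so it needs an acyclic network. Many networks of services have cycles: products are sent back for rework, and help desks refer tickets to each other. On a cycle, the reputation of a next agent depends on the later choices of the agent that assesses it, and the induction has no starting point.

The learning rule is a form of Monte Carlo control. Averaging rules have been analyzed for game trees [4] and under other feed-forward assumptions [3, 5, 13]. With cycles, convergence is known if all state-action pairs are updated at the same rate [11], or if initial-visit updates are balanced over the actions of each state [6]. Agents that mostly exploit meet neither condition, and unbalanced variants can fail [7].

The closest result is due to Delattre and Fournier [2]. They treat first-visit averages with exploration rates $i^{-\theta}$, $0<\theta\le1$, when every state is a possible start and the discount factor is below $1/2$. They show that their method cannot pass this bound, and they describe the every-visit algorithm as the harder one to analyze.

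Roos's estimator counts every visit. We prove that it converges for all non-increasing GLIE rates, from $1/(i\log i)$ to $1/\log i$ and beyond, under the four conditions on cycles given in Section 2. Optimal policies may contain cycles, and a task may return to a node with probability arbitrarily close to 1. The conditions are vacuous for acyclic networks, so Roos's theorem is a special case. We make no claim about first-visit averages.

Several ideas in the proof are borrowed. Fluid limits come from queueing theory [1], the decrease of the runner-up estimate is familiar from index policies [14], and inequality (3) is the on-policy positivity used for temporal-difference learning [10, 12]. The plan of securing successive policy improvements, each with a fixed probability, is due to Oliviers and Vinnicombe [6, 7]. They also suggested that the greedy action should receive the largest effective update [7].

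Section 2 describes the networks. Section 3 states and proves the theorem, Section 4 gives examples, and Section 5 lists what remains open.

## 2 The model

We use the model of [8] for one destination $d$. There is a finite set $S$ of nodes at which a task is handed on, and a finite set $D$ of outcomes. The outcomes include *success* $d$ and complete *failure* $f$. Their utilities are scaled so that $0=U(f)\le U(o)\le U(d)=1$.

In node $s$, a next agent $a$ is chosen from a finite non-empty set $succ(s)$. Its service moves the task to $x\in S\cup D$ with probability $p(x\mid s,a)$. If several agents keep separate records in one node, we use a copy of the node for each. Tasks are executed one at a time. Their sources are drawn independently from a fixed distribution, and every node is reachable from a source.

A policy $\pi$ selects a next agent in each node, possibly at random. We write $V^\pi(s)$ for the expected utility from $s$, and $Q^\pi(s,a)$ for the expected utility if the first choice is $a$. The optimal values are $V^*$ and $Q^*$, and $\pi$ is optimal if $V^\pi=V^*$.

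A node is *cyclic* if it lies on a directed cycle of possible transitions. For every cyclic node $s$ we assume:

- **N1.** $s$ is the source of a task with positive probability.
- **N2.** $p(f\mid s,a)>0$ for every $a\in succ(s)$.
- **N3.** Under every deterministic policy, a task in $s$ succeeds with positive probability.
- **N4.** If $|succ(s)|\ge3$, then $Q^\pi(s,a)\ne V^\pi(s)$ for every deterministic $\pi$ and every $a\ne\pi(s)$.

By N2, the length of a task has an exponential tail, uniformly over policies. On a fixed graph satisfying N2 and N3, condition N4 holds for almost all transition probabilities. Indeed, for $a\neq\pi(s)$, the value $Q^\pi(s,a)$ is a non-constant affine function of $p(\cdot\mid s,a)$, while $V^\pi(s)$ does not depend on $p(\cdot\mid s,a)$.

## 3 Distributed learning in the presence of cycles

Time $k$ is the moment before task $k$, and $\mathcal F_k$ is the history at that time. Let $N_k(s,a)$ count the times a task has been passed to $a$ in $s$, including repetitions within a task. Let $N_k(s,a,o)$ count those followed by outcome $o$, and put $N_k(s)=\sum_aN_k(s,a)$. The estimates are

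$$pe_k(o\mid s,a)=\frac{N_k(s,a,o)}{N_k(s,a)},\qquad q_k(s,a)=\frac{R_k(s,a)}{N_k(s,a)},$$

where $R_k(s,a)=\sum_oU(o)N_k(s,a,o)$. They are arbitrary while $N_k(s,a)=0$.

The choice probabilities are fixed before each task and meet the following requirements.

- **Non-cyclic nodes.** These are the requirements of [8]. If the node is visited infinitely often, the probability of choosing an agent whose estimate $q_k$ is not maximal tends to 0. Moreover, each agent's probabilities at the successive visits have an infinite sum.
- **Cyclic nodes.** The node has a *favorite* $\pi_k(s)\in\arg\max_aq_k(s,a)$. It is recomputed after each task that visits $s$, with ties broken arbitrarily. At each visit, every other agent $a$ is chosen with probability $\varepsilon_k(s,a)=\varepsilon_{s,a}(N_k(s))$, and the favorite receives the remaining probability. Each function $\varepsilon_{s,a}$ is non-increasing, tends to 0, and satisfies $\sum_i\varepsilon_{s,a}(i)=\infty$.

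Let $V_k$, $Q_k$ and $P_k(o\mid s,a)$ be the values and outcome probabilities of the randomized policy used for task $k$.

**Theorem 1.** *Let the network satisfy N1–N4 and let the agents meet the requirements above. Then, with probability 1:*

1. *$q_k\to Q^*$ and $V_k\to V^*$. In particular, from some task on, every agent with a maximal estimate is an optimal choice.*
2. *If all optimal policies have the same outcome probabilities $P^*$, then $pe_k(o\mid s,a)\to P^*(o\mid s,a)$ for all $o,s,a$.*

The hypothesis of part 2 says that $P^*$ is well defined, which is implicit in [8].

We first show that a strongly connected component infinitely often comes almost to rest. We then show that from such a moment it improves monotonically to the optimum with a fixed positive probability.

### 3.1 Averaging

Write $\Delta N_j=N_{j+1}-N_j$, and likewise $\Delta R_j$. Put

$$\mu_j(s,a)=E[\Delta N_j(s,a)\mid\mathcal F_j],\qquad \mu_j(s)=\sum_a\mu_j(s,a),\qquad M_k(s,a)=\sum_{j<k}\mu_j(s,a).$$

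We use the strong law for martingales: if the predictable variation is $O(M_k)$, the martingale is $o(M_k)$ when $M_k\to\infty$, and converges otherwise.

**Lemma 1.** *Almost surely, $N_k(s,a)\sim M_k(s,a)\to\infty$ for every pair, and*

$$N_k(s,a,o)=\sum_{j<k}\Delta N_j(s,a)P_j(o\mid s,a)+o(N_k(s,a)).\tag{1}$$

*Proof.* The Markov property at each visit gives

$$E[\Delta N_j(s,a,o)\mid\mathcal F_j]=\mu_j(s,a)P_j(o\mid s,a),\qquad E[\Delta N_j(s,a)^2\mid\mathcal F_j]=O(\mu_j(s,a)).$$

By the strong law, it remains to show that $M_k$ or $N_k$ diverges.

At a cyclic node, $N_j(s)$ tends to infinity and is $O(j)$. Monotonicity then gives $\sum_j\varepsilon_j(s,a)=\infty$, so $M_k(s,a)\to\infty$ by N1. At a non-cyclic node that is visited infinitely often, the conditional Borel–Cantelli lemma shows that every agent is chosen infinitely often. The same lemma, applied along paths from the sources, shows that every node is visited infinitely often. □

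Until Section 3.4 we fix a strongly connected component $\mathcal C$ of cyclic nodes. We assume that $V_k(x)\to V^*(x)$ almost surely for every node $x\notin\mathcal C$ reachable from $\mathcal C$. Nodes and visits now refer to $\mathcal C$, and $\nu_j$ is the number of visits in task $j$.

Choose $\sigma\in(0,1/2)$ below the following probabilities, for all pairs $(s,a)$ and all policies:

- that $s$ is the source;
- that the service $(s,a)$ fails;
- that a task passed to $a$ in $s$ succeeds without returning to $s$.

For a deterministic policy the last probability is positive: change the choice in $s$ to $a$, apply N3, and take a simple path. For a randomized policy, the probability of a simple path is an average over deterministic policies. So $\sigma$ exists, and

$$\sigma\le Q^\pi(s,a)\le1-\sigma,\qquad \sigma\le\mu_j(s)\le1/\sigma,\qquad P(\nu_j>n\mid\mathcal F_j)\le(1-\sigma)^n.$$

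From here on, $\pi$ denotes a deterministic policy on $\mathcal C$, continued optimally outside it. For a vector $v$ on $\mathcal C$, extended by $V^*$ and $U$, put $Q_v(s,a)=\sum_xp(x\mid s,a)v(x)$. If $P_\pi$ is the transition matrix within $\mathcal C$, then

$$\big((I-P_\pi)(V^\pi-v)\big)(s)=Q_v(s,\pi(s))-v(s).\tag{2}$$

If the right side is non-negative everywhere, then $V^\pi\ge v$, with strict inequality wherever the right side is positive. The same holds with signs reversed.

Let $\omega_k$ be the maximum of all $\varepsilon_k(s,a)$ and all downstream errors $|V_k(x)-V^*(x)|$. Then $\omega_k\to0$, and $Q_k=Q^{\pi_k}+O(\omega_k)$ on $\mathcal C$.

### 3.2 Calm times

*Can the favorites keep changing so much that the estimates never describe a single policy?*

Let $c_0$ be $\sigma/4$ divided by the number of pairs. Call time $k$ *$\eta$-calm* if, with $v=V^{\pi_k}$, every node satisfies

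$$N_k(s,\pi_k(s))\ge c_0k,\qquad |q_k(s,\pi_k(s))-v(s)|\le\eta,$$

and $N_k(s,b)\le\eta k$ whenever $Q_v(s,b)\ne v(s)$.

**Proposition 1.** *Almost surely, for every $\eta>0$ there are infinitely many $\eta$-calm times.*

*Proof.* We fix a history on which the strong laws hold.

*Step 1: profiles.* Consider the functions of $t\ge0$

$$\frac1k\#\{j<kt:\pi_j=\pi\},\qquad \frac1k\sum_{j<kt,\ \pi_j=\pi}\mu_j(s).$$

A *profile* is a joint locally uniform limit point of these functions as $k\to\infty$. Profiles exist by the Arzelà–Ascoli theorem and are Lipschitz. If $X$ is a profile, so is every limit point of $X(\lambda\,\cdot)/\lambda$ as $\lambda\to\infty$. We call such a limit a *rescaling* of $X$.

Denote the derivatives of a profile by $\rho_\pi$ and $\mu_\pi(s)$. Almost everywhere, $\sum_\pi\rho_\pi=1$ and $\sigma\rho_\pi\le\mu_\pi(s)\le\rho_\pi/\sigma$. Counting the arrivals in $s'$ gives

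$$\sum_s\mu_\pi(s)P_\pi(s,s')\le\mu_\pi(s')-\sigma\rho_\pi .$$

Using $2u(s)u(s')\le u(s)^2+u(s')^2$, we obtain for every vector $u$

$$\sum_s\mu_\pi(s)\,u(s)\,\big((I-P_\pi)u\big)(s)\ge\tfrac12\sigma\rho_\pi\|u\|_2^2.\tag{3}$$

The scaled counts and sums converge to functions $\bar N_{s,a}$ and $\bar R_{s,a}$ with

$$\bar N_{s,a}'=\sum_{\pi(s)=a}\mu_\pi(s),\qquad \bar R_{s,a}'=\sum_{\pi(s)=a}\mu_\pi(s)V^\pi(s).$$

Put $\bar q=\bar R/\bar N$. For two agents $a\ne b$ with positive $\bar N$ in a node $s$:

- **F1.** If $\bar q_{s,a}(t)<\bar q_{s,b}(t)$, then $\bar N_{s,a}$ and $\bar R_{s,a}$ are constant near $t$.
- **F2.** $\min(\bar q_{s,a},\bar q_{s,b})$ is non-increasing.

F1 holds because $a$ is not the favorite in the corresponding tasks. For F2, note that in each task some agent attaining the minimum is not the favorite. Its estimate changes only through exploration, by $O(1/k)$ per choice, and there are $o(k)$ exploratory choices in all.

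*Step 2: a profile with constant levels.* Take any profile and let $L(s)=\{a:\bar N_{s,a}\to\infty\}$. If $|L(s)|\ge2$, let $h(s)$ be the largest limit of $\min(\bar q_{s,a},\bar q_{s,b})$ over distinct $a,b\in L(s)$.

By F2, some estimate in $s$ is at least $h(s)$ at each large time. By F1, an estimate below $h(s)$ at such a time stays frozen forever. Hence $\bar q_{s,a}\ge h(s)$ eventually for every $a\in L(s)$.

Pass to a rescaling. In it, agents outside $L(s)$ are never used. Where $|L(s)|\ge2$, the functions

$$Z_{s,a}=\bar R_{s,a}-h(s)\bar N_{s,a}$$

are non-negative, and at each time at most one per node is positive.

Call $s$ *locked on $a$* at time $t$ if $L(s)=\{a\}$ or $Z_{s,a}(t)>0$. Then only $a$ is used in $s$ near $t$. In the second case this follows from F1, since any other $\bar N_{s,b}$ is continuous and is locally constant wherever it is positive.

Define $v_t$ by $v_t(s)=Q_{v_t}(s,a)$ if $s$ is locked on $a$, and $v_t(s)=h(s)$ if $s$ is unlocked. For almost every $t$, all $Z'_{s,a}(t)$ vanish in unlocked nodes, because $Z_{s,a}$ has a minimum there. Sum (3) over $\pi$ with $u=V^\pi-v_t$ and use (2):

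$$\tfrac12\sigma\sum_\pi\rho_\pi\|V^\pi-v_t\|_2^2\le\sum_{s\text{ unlocked}}\sum_a\big(Q_{v_t}(s,a)-v_t(s)\big)Z'_{s,a}(t)=0.$$

So, for almost every $t$, all policies in use have value $v_t$. In particular, $Z_s=\sum_aZ_{s,a}$ satisfies

$$Z_s'(t)=w_s(t)\,(v_t(s)-h(s))\quad\text{with }w_s(t)\ge\sigma.\tag{4}$$

*Step 3: $v_t$ is non-decreasing.* We prove this near each $t_0>0$, by downward induction on the number of nodes locked at $t_0$. Let $Y$ be the set of nodes unlocked at $t_0$, and let $J\ni t_0$ be a bounded open interval on which the existing locks persist. Put

$$O=\{t\in J: Z_s(t)>0\text{ for some }s\in Y\}.$$

On $J\setminus O$ we have $v_t=v_{t_0}$. This settles the case $Y=\emptyset$.

On a component $(\alpha,\beta)$ of $O$, the induction hypothesis shows that $v_t$ is non-decreasing. It takes finitely many values, so it equals a constant $v^+$ just after $\alpha$.

Suppose $\alpha\in J$. Then $Z_s(\alpha)=0$ on $Y$, so (4) gives $v^+\ge h$ on $Y$, strictly in some node. In that node $Z_s$ increases throughout $(\alpha,\beta)$, so $\beta\notin J$. Also $v^+\ge v_{t_0}$, since both vectors solve the same equations outside $Y$.

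Symmetrically, if $\beta\in J$, then $\alpha\notin J$ and $v_t\le v_{t_0}$ on $(\alpha,\beta)$. Thus $O$ consists of at most an initial and a final segment of $J$, and $v_t$ is non-decreasing on $J$.

*Step 4: calm times.* By Step 3, $v_t$ eventually equals a constant $v$. One more rescaling gives times $k_i\to\infty$ such that $V^{\pi_j}=v$ for all but $o(k_i)$ tasks $j<k_i$. Uniformly for $k\le k_i$,

$$R_k(s,a)=v(s)N_k(s,a)+o(k_i),\qquad N_k(s,a)\ge\sigma\,\#\{j<k:\pi_j(s)=a\}-o(k_i),$$

and $N_k(s,b)=o(k_i)$ if $Q_v(s,b)\ne v(s)$. By the second bound, at most $k_i/4+o(k_i)$ of these times have a favorite with count below $c_0k_i$. So $[k_i/2,k_i]$ contains an $\eta$-calm time for all large $i$. □

### 3.3 Improvement after a calm time

*Does a calm network go on to repair itself?* The difficulty is that a poor agent may have an outdated estimate next to the best one. It can then become the favorite at the very moment that a better agent is discovered elsewhere.

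For a fixed $\eta>0$, the following hold almost surely for all pairs and all large $k$:

- **E1.** $\big|R_k(s,a)-\sum_{j<k}\Delta N_j(s,a)Q^{\pi_j}(s,a)\big|\le\eta N_k(s,a)$.
- **E2.** $N_k(s,a)\ge1/\eta$ and $\omega_k\le\eta$.
- **E3.** $N_k(s,a)\ge(1-\eta)\,\varepsilon_k(s,a)N_k(s)$.
- **E4.** $\sum_{j<k,\ \pi_j(s)=a}\nu_j\le3\sigma^{-2}N_{k-1}(s,a)$.

E1 and E2 follow from Section 3.1. For E3, monotonicity of the rates gives $M_k(s,a)\ge\varepsilon_k(s,a)\big(\sum_{j<k}\mu_j(s)-O(1)\big)$. For E4, let $n$ be the number of terms. The sum is at most $(1+o(1))n/\sigma+O(1)$, while $M_{k-1}(s,a)\ge\sigma n/2-O(1)$.

Let $H$ be the event that all favorites in $\mathcal C$ are eventually optimal.

**Proposition 2.** *There are $\eta,c_*>0$ with the following property. If $k_0$ is $\eta$-calm and $\zeta$ is the first time $k\ge k_0$ at which one of E1–E4 fails, then*

$$P(H\cup\{\zeta<\infty\}\mid\mathcal F_{k_0})\ge c_*.$$

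The proof occupies this subsection. Constants $c,C>0$ may depend on the network and on parameters already fixed. They never depend on $\eta$, $k_0$ or the exploration rates. The constants $C_1,C_2,C_3,c_3,c_4$ depend only on the network. We choose $\eta$ last, and every statement below is for sufficiently small $\eta$.

**Stages.** Let $v_0=V^{\pi_{k_0}}$. Choose $\Gamma\in(0,\sigma]$ below every non-zero number $|Q_v(s,a)-v(s)|$ and $|v(s)-v'(s)|$, where $v,v'$ range over the values of deterministic policies.

We construct a sequence of stages, the first starting at $k_0$. A stage starting at $\tau_0$ has value $v=V^{\pi_{\tau_0}}$ and *incumbents* $a_s=\pi_{\tau_0}(s)$. We use the following terms.

- Agent $a$ is *good*, *neutral* or *bad* in $s$ if $Q_v(s,a)-v(s)$ is positive, zero or negative, respectively.
- Node $s$ is *raised* if $v(s)>v_0(s)$.
- A task is *orderly* if each favorite is neutral, or is bad in an unraised node.
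- A *local failure* in $s$ is a task that starts in $s$, goes to the favorite, and fails at once. It has probability at least $\sigma^2/2$.

Our construction has two properties. Each stage's incumbents are good or neutral for the preceding stage, so the stage values do not decrease. All tasks are orderly for their own stage, except for a number of local failures that is bounded independently of $\eta$.

In a node with a good or bad agent, $a_s$ is the only neutral one, by N4. In an unraised node with a bad agent, we also have $a_s=\pi_{k_0}(s)$. With two agents this holds because $\pi_{k_0}(s)$ is not bad. With more agents, N4 shows that any change of incumbent would have raised the node.

**Lemma 2.** *Along such a sequence of stages, for $k_0\le k<\zeta$:*

*(a) $q_k(s,a)\le\max(v_0(s),Q_v(s,a))+C\sqrt\eta$.*

*(b) $q_k(s,\pi_{k_0}(s))\ge v_0(s)-C\sqrt\eta$.*

*(c) If $b$ is bad in an unraised node $s$ and $q_k(s,b)\ge v(s)-\Gamma/2$, then $N_k(s,b)\le C\eta k_0$.*

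*(d) The orderly tasks in $[k_0,k)$ that have a bad favorite contain at most $C\eta k_0$ visits in total.*

*Proof.* By (2), $Q^{\pi_j}\le Q_v$ in every earlier orderly task. By E2, the other tasks contribute at most $\sqrt\eta\,N_k(s,a)$ samples. Applying E1 at $k_0$ and $k$ gives, for each pair,

$$R_k\le R_{k_0}+(N_k-N_{k_0})Q_v+C\sqrt\eta\,N_k .$$

Since $q_{k_0}(s,a)\le v_0(s)+\eta$, this proves (a). In (c) it gives $N_k(s,b)\le4N_{k_0}(s,b)/\Gamma$. Here $Q_{v_0}(s,b)\le Q_v(s,b)<v_0(s)$, so $N_{k_0}(s,b)\le\eta k_0$.

We prove (b) and (d) together by induction on $k$. Let $j<k$ be the last orderly task in which $b$ was a bad favorite in $s$. By (b) at time $j$, part (c) applies at that time. Then E4 at time $j+1$ bounds the visits in all such tasks by $C\eta k_0$. Summing over pairs proves (d).

In the remaining orderly tasks, $Q^{\pi_j}(s,\pi_{k_0}(s))\ge v_0(s)$. Together with E1 and $N_{k_0}(s,\pi_{k_0}(s))\ge c_0k_0$, this proves (b). □

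**The course of a stage.** Assume $\tau_0<\zeta$ and let $K$ be a large integer. We first require a *boost*: for each node, $K$ tasks start there, use only favorites within $\mathcal C$, and succeed. This has probability at least $(\sigma^2/2)^{K|\mathcal C|}$. At its end, time $\tau_1$, every incumbent has the strictly largest estimate in its node.

Let $\tau$ be the first time $k\ge\tau_1$ at which $k\ge\zeta$, or at which some agent *catches up*. Agent $a$ catches up in $s$ if $q_k(s,a)\ge q_k(s,a_s)$ and $a$ is either good, or bad with $s$ raised. Tasks in $[\tau_1,\tau)$ are orderly. A *base time* is a time in $[\tau_1,\tau)$ with no bad favorite.

We analyze this period under an auxiliary law $P'$. For each bad $b$ in a raised node $s$, exploration of $b$ is suspended during the first $\lceil K/\varepsilon_{\tau_0}(s,b)\rceil$ tasks after $\tau_1$. Its probability goes to the favorite.

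Let $\bar\varepsilon_j$ be the sum of $\varepsilon_{\tau_0}(s,b)$ over the pairs suspended in task $j$. The likelihood ratio of that task is at most $(1+2\bar\varepsilon_j)^{\nu_j}$, whose conditional mean is at most $1+C\bar\varepsilon_j$. Since $\sum_j\bar\varepsilon_j\le CK$, we get $E'[dP'/dP]\le\exp(CK)$. By Cauchy–Schwarz, conditionally on $\mathcal F_{\tau_1}$,

$$P(A)\ge\exp(-CK)\,P'(A)^2.\tag{5}$$

We apply (5) only to events in $\mathcal F_\tau$. In Lemmas 3–7 we may therefore let the incumbents be the favorites from $\tau$ on. The quantities $\mu_j$ and $Q_j$ now refer to $P'$.

The *window* $(j,m)$ consists of tasks $j,\dots,j+m-1$. It is *$\delta$-regular* if, for every pair, all partial sums from $j$ within the window of the martingale differences

$$\Delta N_i(s,a)-\mu_i(s,a),\qquad \Delta R_i(s,a)-\mu_i(s,a)Q_i(s,a)\tag{6}$$

are at most $\delta m$ in absolute value. We always take $\delta\le1$, so a regular window has at most $C_1m$ visits.

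When a good pair $(s,g)$ is fixed, we write $\varepsilon_j=\varepsilon_j(s,g)$ and call a choice of $g$ in $s$ a *trial*.

**Lemma 3.** *Conditionally on $\mathcal F_j$, for $j\ge\tau_1$:*

*(a) For each $\delta$ there are $B,\gamma,C>0$ such that, for all $e\ge0$ and $m\ge1$,*

$$P'\big((j,m)\text{ is not }\delta\text{-regular and has at least }e\text{ trials}\big)\le C(B\varepsilon_j)^e\exp(-\gamma m).$$

*For $e=0$ no good pair is needed.*

*(b) For fixed $A\ge1$, the probability that some window $(j,m)$ has at least $A\varepsilon_jm$ trials is at most $C/A$, with $C$ independent of $A$.*

*Proof.* Let $T$ be the number of trials in a task $i\ge j$. Each visit is a trial with probability at most $\varepsilon_j$. Whatever is chosen, another visit follows with probability at most $1-\sigma$. For $w\ge1$, expand $w^T$ over the subsets of visits. If $\xi=w\varepsilon_j$ and $\lambda\geq 0$ are small, this gives

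$$E'[(w^T-1)\exp(\lambda\nu_i)\mid\mathcal F_i]\le\sum_{n\ge1}\exp(\lambda n)\big((1+\xi)^n-1\big)(1-\sigma)^{n-1}\le C\xi.\tag{7}$$

Each difference $X$ in (6) has mean zero and $|X|\le\nu_i+1/\sigma$. With $w=\lambda^2/\varepsilon_j$, both $w^T$ and $w^T\exp(\pm\lambda X)$ therefore have conditional mean at most $1+C\lambda^2$. By Markov's inequality, the probability of at least $e$ trials together with a given partial sum exceeding $\delta m$ in absolute value is at most

$$2w^{-e}\exp(-\lambda\delta m+C\lambda^2m).$$

Take $\lambda$ to be a small multiple of $\delta$ and sum over the $O(m)$ partial sums. This proves (a).

For (b), let $T_m$ count the trials in $(j,m)$. By (7), $A^{T_m}\exp(-CA\varepsilon_jm)$ is a supermartingale. We may assume $A\ge\exp(C)$. If $T_m\ge A\varepsilon_jm$, then $T_m\ge1$ and the supermartingale is at least $A\exp(-C)$. The maximal inequality gives (b). □

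**Lemma 4.** *Let $j$ be a base time and let $(j,m)$ be $\delta$-regular. Suppose $j\le t\le t'\le\min(j+m,\tau)$ and $t'<\zeta$.*

*(a) At most $C_2(1+\delta m)$ tasks in $[j,t')$ have a bad favorite.*

*(b) If $s$ has a good or bad agent and $0\le z\le v(s)$, the increment of $(R-zN)(s,a_s)$ over $[t,t')$ is at least*

$$(v(s)-z)\sum_{t\le i<t'}\mu_i(s)-C_2(1+\delta m).$$

*Proof.* Let $b$ be a bad favorite in $s$ in $n\geq1$ of these tasks, the last being task $i$. Put $y=q_j(s,a_s)$. Then $y\ge v(s)-\Gamma/2$, and

$$q_j(s,b)\le y,\qquad q_i(s,b)\ge q_i(s,a_s)\ge y-C_1m/N_j(s,a_s).$$

Lemma 2 gives $N_i(s,b)\le C\eta N_j(s,a_s)$. So the increment of $(R-yN)(s,b)$ over $[j,i)$ is at least $-C\eta m$.

Its conditional mean is non-positive in every task, and at most $-\sigma\Gamma/8$ when $b$ is the favorite. Regularity gives $(n-1)\sigma\Gamma/8\le C\eta m+2\delta m$, which proves (a).

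In a task without a bad favorite, the conditional mean of the increment in (b) is $\mu_i(s)(v(s)-z)+O(\eta)$. In the other tasks it is bounded. So (b) follows from (a) and regularity. □

The next lemma uses E3: an explored agent has so many old samples that its estimate moves essentially no faster than the favorite's.

**Lemma 5.** *If $K$ is large, the $P'$-probability that $\tau<\zeta$ and a bad agent catches up at $\tau$ is at most $1/4$.*

*Proof.* Fix $\delta$ with $(C_2+2)\delta<\sigma\Gamma/4$. By Lemma 3 there is an $m_0$ such that, with probability at least $7/8$, all windows $(\tau_1,m)$ with $m\ge m_0$ are $\delta$-regular.

Let $b$ be bad in a raised node $s$, and put $\varepsilon=\varepsilon_{\tau_0}(s,b)$. The differences (6) of $(s,b)$ vanish for the first $K/\varepsilon$ tasks. Afterwards they have conditional variance $O(\varepsilon)$. By Doob's inequality on dyadic ranges, their sums over the first $m$ tasks are at most $\delta\varepsilon m$ in absolute value for all $m$, except with probability $O(1/(\delta^2K))$. Choose $K$ so that these exceptions total at most $1/8$ and $K\sigma\ge C_2(1+\delta m_0)$.

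Outside the exceptional events, suppose $b$ catches up at $\tau=\tau_1+m<\zeta$. Then $m\ge1$. Put

$$z=q_\tau(s,b),\qquad y=q_{\tau_0}(s,a_s),\qquad \Lambda=\sum_{\tau_1\le i<\tau}\mu_i(s)\ge\sigma m.$$

Since $s$ is raised, Lemma 2(a) gives $z\le v(s)-\Gamma/2$.

At time $\tau$ we have $(R-zN)(s,a_s)\le0$, and the boost added at least $K\sigma$ to this quantity. Lemma 4, applied to the window $(\tau_1,\max(m,m_0))$, yields

$$N_{\tau_0}(s,a_s)(z-y)\ge(v(s)-z)\Lambda-C_2\delta m>0.$$

For $b$ we have $q_{\tau_0}(s,b)\le y$, $\mu_i(s,b)\le\varepsilon\mu_i(s)$ and $Q_i(s,b)\le v(s)-\Gamma/2$. Hence

$$N_{\tau_0}(s,b)(z-y)\le\varepsilon\,(v(s)-z-\Gamma/2)\Lambda+2\delta\varepsilon m.$$

By E3, $N_{\tau_0}(s,b)\ge(1-\eta)\varepsilon N_{\tau_0}(s,a_s)$. Together these bounds give $(\Gamma/2-\eta)\Lambda\le(C_2+2)\delta m$, which contradicts the choice of $\delta$. □

A stage can last arbitrarily long, so long runs of bad favorites may occur. We must show that a good agent is unlikely to catch up during one. The reason is that it cannot spend much time close to the incumbent without catching up.

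Fix a good pair $(s,g)$, write $a=a_s$, and omit $s$ from $N$, $R$ and $q$. After $e$ successful trials, the estimate of $g$ would be

$$y_{j,e}=\frac{R_j(g)+e}{N_j(g)+e}.$$

At a base time $j$, let $e_j\ge1$ be the least $e$ with $y_{j,e}\ge q_j(a)$. For parameters $\delta_0,\kappa>0$, define two sets of base times:

$$I(e,\ell)=\{j:\ y_{j,e}\ge v(s)-\delta_0,\ \ R_j(a)-y_{j,e}N_j(a)\le\ell\},$$

$$J=\{j:\ \varepsilon_jN_j(a)\ge\kappa N_j(g)\}.$$

**Lemma 6.** *(a) For all $B,\gamma>0$ there are $\delta_0,C>0$ such that, for all $e,\ell\ge0$,*

$$E'\sum_{j\in I(e,\ell)}(B\varepsilon_j)^e\le C\,2^{-e}\exp(\gamma\ell).$$

*(b) For all $B,\kappa>0$ there is a $C$ with $E'\sum_{j\in J}(B\varepsilon_j)^{e_j}\le C$.*

*Proof.* We use three observations.

First, at most $T$ times $j$ satisfy $j<\tau\le j+T$. Hence

$$E'\sum_{\tau_1\le j<\tau}P'(\tau\le j+T\mid\mathcal F_j)\le T.\tag{8}$$

Second, call $n$ consecutive tasks a *trial block* if they contain exactly one trial, that task succeeds, and they visit $s$ at most $C_3n$ times, where $C_3=1+8/\sigma$. Suppose $n\varepsilon_j\le\sigma/4$, and the rate of $g$ remains at least $\varepsilon_j/2$ during that many visits. Then a trial block starting at or after $j$ has conditional probability at least $c_3n\varepsilon_j$.

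To see this, sum over the position of the trial. A successful trial that visits $s$ once has probability at least $\sigma^2\varepsilon_j/2$. By Markov's inequality, the parts before and after it each have no trial and at most $4n/\sigma$ visits with conditional probability at least $1/2$.

Third, say that $j$ has *level* $u\in\{\eta,\eta/2,\eta/4,\dots\}$ if $u/2<\varepsilon_j\le u$. Call $j$ *$h$-steep* if $h$ further visits to $s$ would bring the rate below $\varepsilon_j/2$. By monotonicity, only the last $h$ values of $N_j(s)$ in a level can be $h$-steep. So each level has at most $h/\sigma$ such times in expectation.

*Part (a).* Choose $n_1$ with $c_3n_1\ge8B$. For $e\ge1$, the $C_3en_1$-steep times contribute at most $Ce\sum_u(Bu)^e\le C2^{-e}$. For $e=0$ there are none.

From any other $j\in I(e,\ell)$, require $e$ trial blocks of length $n_1$. This has probability at least $(8B\varepsilon_j)^e$ and brings the estimate of $g$ to $y=y_{j,e}$.

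At time $j$, every agent that can be the favorite in $s$ before $\tau$ has $R-yN\le\ell$. For $a$ this is the definition of $I(e,\ell)$. For a bad $b$ with $q_j(b)>y$, take $\delta_0\le\Gamma/2$. Then Lemma 2(c) gives $N_j(b)\le N_j(a)$, and also $q_j(b)\le q_j(a)$. After the trial blocks the bound is $\ell'=\ell+C_3en_1$.

Now let $X_i$ be the increment of $\sum_b(R-yN)(b)$ in task $i$. It equals each of $-y$ and $1-y$ with conditional probability at least $\sigma^2/2$, and it has bounded fourth moment. Its centered sum $M$ over $n$ tasks thus satisfies $E'M^2\ge cn$ and, by Burkholder's inequality, $E'M^4\le Cn^2$. Hölder's inequality gives $E'M^-=\frac12E'|M|\ge c\sqrt n$. By the Paley–Zygmund inequality, conditionally on the past,

$$P'(M\le-2c_4\sqrt n)\ge2c_4 .$$

Call $n_2$ consecutive tasks a *descent block* if this event occurs, there is no exploration in $s$, and no task has more than $n_2$ visits. For large $n_2$ and small $\eta$, this has conditional probability at least $c_4$.

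Before $\tau$, the conditional mean of $X_i$ is at most $C(\delta_0+\eta)$. If $\delta_0$ is small in terms of $n_2$, each descent block completed before $\tau$ therefore has $\sum X_i\le-c_4\sqrt{n_2}$.

During consecutive descent blocks the estimate of $g$ stays at $y$. So, before $\tau$, the favorite starts each task with $R-yN>0$. No agent's $R-yN$ can thus fall by more than $\ell'+n_2$ in total. Hence at most $|succ(s)|(\ell'+n_2)/(c_4\sqrt{n_2})$ descent blocks can be completed before $\tau$.

We conclude that, for some $T\le C(1+e+\ell)$,

$$P'(\tau\le j+T\mid\mathcal F_j)\ge c\,(8B\varepsilon_j)^e\exp(-\gamma'\ell'),\qquad \gamma'=\frac{|succ(s)|\log(1/c_4)}{c_4\sqrt{n_2}}.$$

Choose $n_2$ so that $\gamma'\le\gamma/2$ and $\exp(-\gamma'C_3n_1)\ge1/2$, and then choose $\delta_0$. The lower bound becomes $c(4B\varepsilon_j)^e\exp(-\gamma\ell/2)$, and (8) proves (a).

*Part (b).* If $e_j=1$, one successful trial that visits $s$ once makes $g$ catch up. By (8), these times contribute at most $B/\sigma^2$.

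Let $e_j=e\ge2$. We have $y_{j,e-1}<q_j(a)\le1-\sigma/2$, so

$$\frac{N_j(g)}{N_j(g)+e}\ge1-y_{j,e}\ge\frac\sigma4,\qquad y_{j,2e}-y_{j,e}=\frac{e\,(1-y_{j,e})}{N_j(g)+2e}\ge\frac{\sigma^2e}{32N_j(g)}.$$

Let $j\in J$ have level $u$. Require $2e$ trial blocks of length $n=\lfloor\kappa'/u\rfloor$, where $\kappa'$ is a small constant. They raise the estimate of $a$ by at most

$$\frac{2eC_3n}{N_j(a)}\le\frac{2eC_3\kappa'}{\kappa N_j(g)}.$$

For small $\kappa'$ they therefore make $g$ catch up. Unless $j$ is $2eC_3n$-steep, they have probability at least $(c_3\kappa'/4)^{2e}$.

By (8) and the bound on steep times, the expected number of $j\in J$ with level $u$ and $e_j=e$ is at most $C^e/u$. Finally, $\sum_{e\ge2}\sum_u(BC)^eu^{e-1}\le1$ for small $\eta$. □

**Lemma 7.** *There is a constant $K'$ such that the following event has $P'$-probability at most $1/4$: we have $\tau_1<\tau<\zeta$, a good agent catches up at $\tau$, and more than $K'$ visits occur between the last base time and $\tau$.*

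*Proof.* It suffices to make the probability arbitrarily small for one good pair $(s,g)$. On the event, put $z=q_\tau(a)\le q_\tau(g)$. For a base time $j$, let $W(j)>K'$ be the number of visits in $[j,\tau)$, and put

$$m(j)=\max\big(\tau-j,\ \lfloor W(j)/(2C_1)\rfloor\big).$$

Then $m(j)\ge m_1:=\lfloor K'/(2C_1)\rfloor$ and $W(j)\le4C_1m(j)$. If $(j,m(j))$ is regular, then $W(j)\le C_1m(j)$, which forces $m(j)=\tau-j$.

Fix $\delta_1\le1/(2C_2)$ and let $B_1,\gamma_1$ be its constants in Lemma 3(a). Take $\delta_0$ from Lemma 6(a) with $B=B_1$ and $\gamma=\gamma_1/(8C_1)$.

*Case 1: $z\ge v(s)-\delta_0$.* Let $j$ be the last base time and $m=m(j)$. All later tasks before $\tau$ have a bad favorite. By Lemma 4(a), the window $(j,m)$ is not $\delta_1$-regular if $m_1$ is large.

If $[j,\tau)$ has $e$ trials, then $y_{j,e}\ge z$. Also $R_j(a)-zN_j(a)\le W(j)$. So $j\in I(e,4C_1m)$. Summing over $j$, $e$ and $m$ with Lemmas 3(a) and 6(a) bounds the probability of this case by

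$$C\sum_{m\ge m_1}\exp(-\gamma_1m/2).$$

In the other cases $z<v(s)-\delta_0$. Choose $\delta_2$ small in terms of $\delta_0$. For large $m_1$, Lemma 4(b) has the following consequence. If $(j,m)$ is $\delta_2$-regular, with $m=m(j)$, and $0\le t-j\le1+C_2(1+\delta_2m)$, then $t<\tau$ and

$$N_t(a)\,(z-q_t(a))\ge\sigma\delta_0m/2.\tag{9}$$

Indeed, the left side is the increment of $(R-zN)(a)$ over $[t,\tau)$.

*Case 2: some base time is outside $J$.* Let $j$ be the first one, which is a stopping time. By Lemma 3(a), all windows $(j,m)$ with $m\ge m_1$ are $\delta_2$-regular, except with a probability that vanishes as $m_1\to\infty$.

If they are regular, (9) with $t=j$ shows that the number of trials in $[j,\tau)$ is at least

$$N_j(g)(z-q_j(g))\ge N_j(g)(z-q_j(a))\ge\frac{\sigma\delta_0}{2\kappa}\,\varepsilon_j\,m(j).$$

By Lemma 3(b), this has probability $O(\kappa/\delta_0)$. We fix $\kappa$ to make it small.

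*Case 3: all base times are in $J$.* Let $j$ be the last base time with $q_j(a)\le z$, or $j=\tau_1$ if there is none. The window $(j,m(j))$ is not $\delta_2$-regular. Otherwise Lemma 4(a) and (9) would give a later base time $t$ with $q_t(a)<z$.

If $q_j(a)\le z$, the window has at least $e_j$ trials. Apply Lemma 3(a) with $e=e_j$ together with Lemma 6(b), and apply Lemma 3(a) with $e=0$ at $\tau_1$. This bounds the probability of this case by $C\sum_{m\ge m_1}\exp(-cm)$.

Choosing $K'$ large completes the proof. □

*Proof of Proposition 2.* By Lemmas 5 and 7, one of the following occurs with $P'$-probability at least $1/2$:

1. $\zeta\le\tau<\infty$.
2. $\tau=\infty$.
3. $\tau<\zeta$, a good agent catches up, no bad agent does, and either $\tau=\tau_1$ or at most $K'$ visits have occurred since the last base time.

By (5), the $P$-probability is also bounded below. The first alternative is part of the event in the proposition.

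In the second alternative, Lemma 2(d) shows that tasks with a bad favorite contribute finitely many samples. So $q_k\to Q_v$ by (1). A good agent would then catch up, so none exists and $v=V^*$. Bad agents eventually stop being favorites, and $H$ holds.

In the third alternative we start a new stage. Put $y_s=q_\tau(s,a_s)$. A bad $b$ with $q_\tau(s,b)\ge y_s$ lies in an unraised node. By Lemma 2, we have $y_s\ge\sigma/2$ and $N_\tau(s,b)\le N_{k_0}(s,a_s)$. At most $K'$ visits earlier, its estimate did not exceed that of $a_s$. Therefore

$$R_\tau(s,b)-y_sN_\tau(s,b)\le2K'.$$

In one node where a good agent $g$ has caught up, require local failures until the favorite is good. In every other node, require local failures until the favorite is not bad. Throughout, the favorite of a treated node has estimate at least $y_s$.

Each failure of a bad $b$ lowers $(R-y_sN)(s,b)$ by $y_s$, so $b$ receives at most $1+4K'/\sigma$ failures. The incumbent in the node of $g$ receives at most one. Its estimate, which is then positive by Lemma 2(b), drops below that of $g$.

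So a bounded number of local failures suffices, and they occur with probability bounded below. Afterwards all favorites are good or neutral, and at least one is good. By (2), the next stage has a value $v'\ge v$ with $v'\ne v$.

The number of stages is thus at most the number of deterministic policies. This confirms the two properties of the construction used in Lemma 2. Multiplying the lower bounds of the stages gives $c_*$. □

### 3.4 Proof of the theorem

We prove that $V_k\to V^*$ by induction over the strongly connected components, starting from the outcomes.

- *Initialization step.* In an outcome $o$, both values equal $U(o)$.
- *Induction step for a non-cyclic node $s$.* The induction hypothesis gives $Q_k(s,a)\to Q^*(s,a)$. By (1), $q_k(s,a)\to Q^*(s,a)$. Eventually only optimal agents have a maximal estimate, so $V_k(s)\to V^*(s)$.
- *Induction step for a cyclic component.* Take $\eta$ and $c_*$ from Proposition 2. Let $A_k$ be the event that one of E1–E4 fails at some time from $k$ on. These events decrease to a null event. For each $n$, Lévy's zero-one law gives $\limsup_kP(A_k\mid\mathcal F_k)\le1_{A_n}$, so $P(A_k\mid\mathcal F_k)\to0$. Propositions 1 and 2 now give $\limsup_kP(H\mid\mathcal F_k)\ge c_*$ almost surely. By Lévy's law again, $H$ has probability 1. Since $\omega_k\to0$, we obtain $V_k\to V^*$ on the component.

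It follows that $Q_k\to Q^*$, and (1) gives $q_k\to Q^*$. This proves part 1.

Values and outcome probabilities are continuous in the policy, so every limit point of the policies used is optimal. Under the hypothesis of part 2 we therefore have $P_k\to P^*$, and (1) gives $pe_k\to P^*$. □

The boosts, suspensions and local failures are devices of the proof. The agents only keep their own averages and exchange no assessments, as in [8].

## 4 Examples

Consider a layered network with two next agents per node, like the one used in the experiments of [8]. Let each service advance the task with positive probability, where advancing from the last layer means success. Let it also lose the task with positive probability, and otherwise return it to an earlier layer for rework. If tasks can enter at every node, N1–N3 hold and N4 is vacuous. Theorem 1 then applies for all such probabilities, including equally reliable agents. Every policy may revisit nodes, so the feed-forward results do not cover this network.

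Next, take a finite Markov decision process with transitions $P$, rewards $r(s,a)\in(0,1)$ and any discount factor $\alpha<1$. Define

$$p(s'\mid s,a)=\alpha P(s'\mid s,a),\qquad p(d\mid s,a)=(1-\alpha)r(s,a),$$

and let the remaining probability lead to $f$. The values of this network are $1-\alpha$ times the discounted values, and the feedback is the final success or failure. Conditions N2 and N3 hold. Condition N4 holds for almost all rewards, and for all rewards if each state has at most two actions. If every state is a possible source, the agents then learn an optimal policy however close $\alpha$ is to 1.

## 5 Conclusions

Local averaging of end-to-end feedback yields correct diagnosis and optimal repair in networks whose cycles satisfy N1–N4. On those cycles, the ε-greedy rates need only be non-increasing, tend to zero and have an infinite sum.

Several questions remain. First, we do not know whether N1–N4 can be dropped. The proof uses N1 to keep the nodes of a component on one time scale, and N4 to keep a poor agent from hiding behind two equally good ones. Second, inequality (3) and condition E3 rely on counting every visit, so the argument does not settle the first-visit question of [2]. Third, the proof gives no bound on the number of tasks needed before the repair is complete.
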